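# Wideband Aggregation Meets Fluid Antenna: Sharp Laws for Ports, Noise and Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fluid-antenna-aided over-the-air federated learning, one antenna port serves all $F$ subcarriers of an OFDM symbol, and update coordinates on weak subcarriers are dropped. We ask how many ports are useful, and how many devices can be supported, if nothing may be dropped. We answer both questions asymptotically for independent subcarriers with exact Jakes spatial correlation. Although an aperture of $W$ wavelengths has only about $2W+1$ significant spatial modes, its $U$ ports act as $U(1-e^{-U_s/U})$ independent ports, where $U_s\sim W\sqrt{\pi F\ln F}$. We also determine the least channel-inversion cost up to $o(F)$. For dense ports, this cost is unaffected by the number of devices $M$ up to the sharp threshold $\ln M=(\ln F)^2/(4\ln\ln F)$. Beyond that threshold, every port selection rule loses at least a power of $F$.

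## I. Introduction

Over-the-air federated learning (FL) lets the wireless channel add the local model updates (LMUs) of many devices. Each device inverts its own channel, so the weakest link determines the noise in the global update. The usual remedy is to drop coordinates whose subcarriers fall below a threshold [2].

A fluid antenna system (FAS) allows a device to move away from a fade instead. Park and Seo [1] use this in their FAS-aided over-the-air FL framework, FAir-FL. Each device selects one port per OFDM symbol, either to keep as many subcarriers as possible or to minimize the inversion cost. Their threshold is chosen heuristically, and their noise bound does not improve with the number of ports.

This raises a question: *how well can port selection alone keep every subcarrier of every device out of a deep fade?* Narrowband results suggest that a small aperture offers only a few independent choices. We show that the number grows without bound with $F$. The deepest of $F$ fades has spatial width about $F^{-1/2}$, so a very small displacement changes which subcarrier is the weakest.

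### A. Related Works

**Wireless Federated Learning.** Truncated inversion over OFDM was studied in [2]. For device-side fluid antennas, [3] and [4] derive aggregation-error distributions with one fading coefficient per port and a copula model of correlation. For many subcarriers, [1] bounds the mean inversion cost by $\omega F/\tau^2$, where $\tau$ is the threshold and $1\le\omega\le2$. This bound diverges as truncation is removed.

**Fluid Antenna Systems.** The reference-port model of [5], used in [1], does not reproduce the Jakes correlation between all pairs of ports [6]. Under the full model, narrowband studies identify $2\lceil W\rceil+1$ significant modes [7] and report saturation near $10W$ ports [8]. Upper tails for continuous apertures are studied in [9], [10], and wideband rate maximization in [11].

**Extremes and Coverings.** Limit processes for minima of many independent Gaussian processes appear in [12]. Gumbel laws for the minimum of a fixed number of processes over a growing interval appear in [13]. Here the interval is bounded and the number of processes grows.

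We borrow the counting of uncovered gaps from random covering theory [14]. The order $(\ln\epsilon)^2/\ln|\ln\epsilon|$ of the small-ball exponent of a band-limited Gaussian process is due to [15], which also uses sinc factors as we do in Lemma 1. We do not claim the single-process estimates as new. The new step is to show that many subcarriers acting together cannot lower this exponent in the relevant range.

### B. Contribution and Organization

To our knowledge, the following are the first sharp laws for a port shared by many subcarriers within a bounded aperture.

- We find the limit law of the largest threshold at which nothing is dropped. One formula covers sparse ports, dense ports and the continuous aperture.
- We find the least inversion cost, including its constant term.
- We locate the number of devices at which these laws fail, with the exact constant $1/4$. For a continuous aperture we also find the growth of the cost beyond that point.

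Section II gives the model, Section III the results, and Section IV some numerical values. Section V concludes. All proofs are in the appendices.

*Notations:* $J_j$ is the Bessel function of the first kind and $\gamma_{\rm E}$ is Euler's constant. The exponential integral satisfies $E_1(s)=-\ln s-\gamma_{\rm E}+o(1)$ as $s\to0$. We write $a\sim b$ if $a/b\to1$, and $o_P(1)$ for a term tending to zero in probability. Positive constants $c,C$ may change between lines and depend only on parameters held fixed.

## II. Preliminaries

### A. Theoretical Background

*1) Fluid Antenna Systems:* Positions are measured in wavelengths. The Jakes process $h$ is the smooth, stationary, circularly symmetric complex Gaussian process with

$$
\mathbb E[h(x+r)\overline{h(x)}]=J_0(2\pi r)=\int_{-1}^1\frac{e^{2\pi \mathrm i\omega r}}{\pi\sqrt{1-\omega^2}}\,d\omega. \tag{1}
$$

The variables $h(x)$ and $h'(x)$ are independent. By Rice's formula [16], $|h|^2$ crosses a level $t$ upwards at mean rate $\sqrt{2\pi t}\,e^{-t}$.

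The port set is $\mathcal X=\{0,d,\dots,W\}$ with $d=W/(U-1)$. We also allow $U=\infty$, meaning $\mathcal X=[0,W]$ and $d=0$.

*2) Poisson Processes:* We use three standard facts about a Poisson process $\Pi$ with intensity measure $\mathsf m$ [17].

- Its restrictions to disjoint sets are independent.
- For $Y\ge0$, $\ \ln\mathbb E\exp\sum_{h\in\Pi}Y(h)=\int(e^Y-1)\,d\mathsf m$.
- Events that are preserved by adding points are positively correlated (Harris's inequality).

### B. System Model

Let $h_{m,f}(x)$ be the channel of device $m\le M$ on subcarrier $f\le F$ at position $x$. In FAir-FL [1], device $m$ chooses $x_m\in\mathcal X$ and inverts the subcarriers with $|h_{m,f}(x_m)|\ge\tau$. It drops the others. With the largest power scaling allowed in [1], each coordinate recovered by the server has noise variance

$$
\frac{N_0\beta^2}{P}\max_m\sum_{f=1}^F\frac{\mathbf 1\{|h_{m,f}(x_m)|\ge\tau\}}{|h_{m,f}(x_m)|^2}. \tag{2}
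$$

Here $N_0$ is the receiver noise power, $P$ the power budget per symbol, and $\beta$ the largest magnitude of an LMU entry. The *accuracy rule* of [1] maximizes the number of retained subcarriers. The *robustness rule* minimizes the sum in (2).

Call a symbol *lossless* if no device drops a coordinate. Define

$$
G_m=\max_{x\in\mathcal X}\min_f|h_{m,f}(x)|^2,\qquad \tau_*^2=\min_mG_m,
$$

$$
Z_m=\min_{x\in\mathcal X}\sum_f|h_{m,f}(x)|^{-2},\qquad Z=\max_mZ_m.
$$

The accuracy rule is lossless exactly when $\tau\le\tau_*$, and no rule is lossless for larger $\tau$. The least value of (2) over lossless selections is $N_0\beta^2Z/P$. The robustness rule with $\tau=0$ attains it.

Note that $Z\ge\tau_*^{-2}$. For fixed antennas, $\tau_*^2$ is exponential with mean $1/(MF)$. In that case $Z$ is at least of order $MF$, and $\mathbb E[Z]=\infty$.

## III. Lossless FAS-Aided Over-the-Air Federated Learning

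Limits are taken along arbitrary sequences of parameters. We always assume (A1) and (A2), and use (A3) where stated.

**(A1)** The $h_{m,f}$ are independent copies of $h$. Independence across subcarriers is also used in [1].

**(A2)** $F\to\infty$, $W\le W_0$ for a fixed $W_0$, and $\Lambda:=\ln\min\{U,W\sqrt F\}\to\infty$.

**(A3)** $W$ is fixed and $U\ge F^\kappa$ for some fixed $\kappa>0$.

Put $L=\ln F$ and

$$
K=\frac{L^2}{4\ln L},\qquad U_s=W\sqrt{2\pi F\Lambda},\qquad U_e=U\big(1-e^{-U_s/U}\big),
$$

with $U_e=U_s$ when $U=\infty$. Since $U_e$ is within a constant factor of $\min\{U,U_s\}$, we have $\ln U_e\sim\Lambda$.

### A. Effective Number of Ports

**Theorem 1.** *Let $y\sim\Lambda$ and $\mu=U_ee^{-y}$.*

*(a) We have $\Pr[FG_1<y]=e^{-\mu}+o(1)$. In particular, $FG_1-\ln U_e$ converges to the standard Gumbel law.*

*(b) If (A3) holds and $\mu\to\infty$, then*

$$
-\ln\Pr[FG_1<y]\sim\min\{\mu,K\}.
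$$

*Proof:* See Appendix B. ∎

With $n$ independent ports, the probability would be $(1-e^{-y})^n$. Part (a) therefore identifies $U_e$ as the effective number of ports. For fixed $W$,

$$
U_e\sim U\Big(1-e^{-W\sqrt{\pi F\ln F}/U}\Big). \tag{3}
$$

Indeed, $\Lambda\sim L/2$ when $U\ge\sqrt F/L$, and otherwise both sides are asymptotic to $U$.

Thus a continuous aperture of any fixed length raises the weakest subcarrier gain from mean $1/F$ to about $(\ln F)/(2F)$. Even a shrinking aperture gives an unbounded improvement, provided $W\sqrt F\to\infty$.

Part (b) describes two causes of failure. Many short fades cover the ports with probability about $e^{-\mu}$. One long fade covers the whole aperture with probability about $e^{-K}$.

### B. Aggregation Noise

Define

$$
z=\ln F-\ln\Lambda-2\gamma_{\rm E}.
$$

**Theorem 2.** *We have $Z_1/F=z+o_P(1)$. For each fixed $\epsilon>0$,*

$$
\Pr[Z_1\le F(z-\epsilon)]\le e^{-(\epsilon-o(1))\Lambda}. \tag{4}
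$$

*Under (A3), also*

$$
\Pr[Z_1>F(z+\epsilon)]\le e^{-(1-o(1))K}. \tag{5}
$$

*Proof:* See Appendix C. ∎

This gives an exchange rate between ports and dropped coordinates. A fixed antenna with $\tau^2=k/F$, where $1\ll k\ll F$, drops about $k$ coordinates. Its cost divided by $F$ has mean $E_1(k/F)$ and variance at most $1/k$. It matches Theorem 2 when $k\sim e^{\gamma_{\rm E}}\Lambda$.

For one device the typical saving is therefore modest. The large saving appears when many devices share the channel.

### C. Scalability

**Theorem 3.** *Assume (A3) and fix $\epsilon\in(0,1)$.*

*(a) If $\ln M\le(1-\epsilon)K$, then*

$$
Z/F=z+o_P(1),\qquad \mathbb E[Z]/F=z+o(1).
$$

*If in addition $M\to\infty$, then*

$$
F\tau_*^2=\ln\frac{U_e}{\ln M}+o_P(1). \tag{6}
$$

*(b) If $\ln M\ge(1+\epsilon)K$, put $L_M=\sqrt{2\ln M\,\ln\ln M}$. Then*

$$
\ln Z\ge\ln\tau_*^{-2}\ge(1-o_P(1))L_M,\qquad L_M\ge(\sqrt{1+\epsilon}-o(1))\ln F.
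$$

*For $U=\infty$, both $\ln Z$ and $\ln\tau_*^{-2}$ equal $(1+o_P(1))L_M$.*

*Proof:* See Appendix D. ∎

In the range of part (a), for LMUs independent of the current channels, the robustness rule with $\tau=0$ gives an unbiased aggregate. Its mean squared error per coordinate, given the LMUs, is

$$
\frac{N_0\beta^2F}{P}\big(\ln F-\ln\Lambda-2\gamma_{\rm E}+o(1)\big).
$$

This is the channel-noise term that enters the convergence bound of [1, Theorem 1]. The channel factor is the same for one device as for any polynomial number of devices. Equation (6) also gives an explicit value for the largest lossless threshold.

## IV. Numerical Results

The table evaluates (3) at the aperture $W=0.5$ used in [1]. The narrowband mode count $2\lceil W\rceil+1$ equals 3 in every entry.

| $F$ | $U=5$ | $U=20$ | $U=100$ | $U=\infty$ |
|---|---|---|---|---|
| 64 | 4.7 | 10.3 | 13.5 | 14.5 |
| 1024 | 5.0 | 19.5 | 52.6 | 74.7 |
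| 4096 | 5.0 | 20.0 | 80.5 | 163.6 |

These are values of the limit formula, not simulations. Our error terms decay slowly, so the entries are only indicative at these sizes.

## V. Conclusion

When one port must keep $F$ independent subcarriers out of deep fades, port saturation occurs near $W\sqrt{\pi F\ln F}$. With dense ports, any fixed aperture supports lossless aggregation at cost $(1+o(1))F\ln F$ for superpolynomially many devices. The limit on network size is set by a single subcarrier fading across an entire aperture. Correlated subcarriers, mutual coupling and channel estimation errors are not covered by these results.

## Appendix A: Useful Lemmas

Fix a level $t\in(0,1)$. A *path* is a copy of $h$. It *fades* at $x$ if $|h(x)|^2<t$. Given a collection of paths, a position is *clear* if none of them fades there.

**Lemma 1.** *Let $x_1<\dots<x_k$ lie in $[0,W_0]$, with gaps at least $r$. The conditional variance $\sigma_j^2$ of $h(x_j)$ given $h(x_1),\dots,h(x_{j-1})$ satisfies $\sigma_j\ge(cr)^{j-1}$, where $c$ depends only on $W_0$. Consequently,*

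$$
\Pr[h\text{ fades at }x_1,\dots,x_k]\le t^k(cr)^{-k(k-1)}. \tag{7}
$$

*Proof.* The case $j=1$ is trivial. For $j\ge2$, with $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$, let

$$
q(x)=\operatorname{sinc}^j\!\Big(\frac{2(x-x_j)}j\Big)\prod_{i<j}\frac{x-x_i}{x_j-x_i}.
$$

Each $|x-x_i|$ times the modulus of one sinc factor is at most $W_0+j$. The remaining sinc factor has squared $L^2$ norm $j/2$. Hence

$$
\|q\|_2\le\sqrt{j/2}\,\frac{(W_0+j)^{j-1}}{(j-1)!\,r^{j-1}}\le(C/r)^{j-1}.
$$

The function $q$ is entire of exponential type at most $2\pi$. By the Paley–Wiener theorem, $q(x)=\int_{-1}^1\hat q(\omega)e^{2\pi\mathrm i\omega x}d\omega$.

Take any coefficients $a_i$ with $a_j=1$. The spectral density in (1) is at least $1/\pi$, so Cauchy–Schwarz gives

$$
1=\Big|\sum_{i\le j}a_iq(x_i)\Big|^2\le\pi\|q\|_2^2\;\mathbb E\Big|\sum_{i\le j}a_ih(x_i)\Big|^2.
$$

Minimizing over the $a_i$ proves the variance bound. A complex Gaussian variable of variance $\sigma^2$ lies in any disc of radius $\sqrt t$ with probability at most $t/\sigma^2$. Successive conditioning gives (7). ∎

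**Lemma 2.** *Let $\psi(r)=\Pr[|h(0)|^2<t\le|h(r)|^2]$. For small $t$ and $0<r\le W_0$,*

$$
c\min\{r\sqrt t,t\}\le\psi(r)\le\sqrt{2\pi t}\,r.
$$

*If $t\to0$ and $r=o(\sqrt t)$, then $\psi(r)\sim\sqrt{2\pi t}\,r$.*

*Proof.* The upper bound follows from Rice's formula. If $r\ge R\sqrt t$ for a large constant $R$, then (7) gives $\psi(r)\ge1-e^{-t}-Ct^2/r^2\ge t/2$.

For $r\le R\sqrt t$, write $h(r)=\rho h(0)+\sigma\xi$, with $\xi\sim\mathcal{CN}(0,1)$ independent of $h(0)$. Here $\rho=1-O(r^2)$ and $\sigma\sim\sqrt2\pi r$.

Let $A(v)$ be the area of the part of the unit disc outside its translate by $v$. The density of $h(0)/\sqrt t$ on that disc is $(1+O(t))t/\pi$. Replacing $\rho$ by 1 changes the relevant area by $O(r^2)$. Thus

$$
\psi(r)=(1+O(t))\frac t\pi\Big(\mathbb E\,A(\sigma\xi/\sqrt t)+O(r^2)\Big).
$$

Now $A(v)$ is comparable to $\min\{|v|,1\}$, and $A(v)\sim2|v|$ as $v\to0$. Since $\mathbb E|\xi|=\sqrt\pi/2$, both remaining claims follow. ∎

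**Lemma 3.** *For fixed $W$ and $\ell\to\infty$,*

$$
\Pr\Big[\max_{[0,W]}|h|^2<e^{-\ell}\Big]\ge\exp\Big(-(1+o(1))\frac{\ell^2}{4\ln\ell}\Big).
$$

*Proof.* By Neumann's addition formula, we may write

$$
h(x)=\xi_0J_0(2\pi x)+\sqrt2\sum_{j\ge1}\xi_jJ_j(2\pi x)
$$

with independent $\xi_j\sim\mathcal{CN}(0,1)$. On $[0,W]$ we have $|J_j(2\pi x)|\le(\pi W)^j/j!$. It therefore suffices that, for all $j$,

$$
|\xi_j|\le r_j:=\frac{e^{-\ell/2}j!}{3(2\pi W)^j}.
$$

Since $1-e^{-s}\ge s/(1+s)$, this has probability at least $\exp(-\sum_j\ln(1+r_j^{-2}))$.

By Stirling's formula, $r_j^{-2}=\exp(\ell-2j\ln j+O(j+1))$. The terms with $j\ge\ell/\ln\ell$ sum to $O(1)$. Each earlier term is at most $(\ell-2j\ln\ell)^++o(\ell)$, uniformly in $j$. These bounds sum to $(1+o(1))\ell^2/(4\ln\ell)$. ∎

The next lemma controls the dependence between distant ports. Take a grid of $n$ points with spacing $d$ in $[0,W]$, and an integer $g\ge1$. Let $\Pi$ consist of a Poisson number of independent paths, with mean at most $2F$.

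Call a path *spread* if it fades at two grid points at distance at least $gd$. Call a grid point *spoiled* if a spread path of $\Pi$ fades there. Let $\chi$ be the fraction of spoiled points.

**Lemma 4.** *Suppose $Ft^2/(gd^2)\to0$, and fix $\delta>0$. Then $\Pr[\chi>\delta]\to0$. Suppose also that $W$ is fixed, $(n-1)d\ge W/2$, $n\ge F^c$ and $\ln(1/t)\sim L$. Then*

$$
\Pr[\chi>\delta]\le e^{-(1-o(1))K}.
$$

*Proof.* Let $X(h)$ be the fraction of grid points at which $h$ fades, and put $Y=X\mathbf 1\{h\text{ is spread}\}$. Then $\chi\le\sum_\Pi Y$. By (7) with $k=2$,

$$
F\,\mathbb E Y\le CF\sum_{j\ge g}\frac{t^2}{(jd)^2}\to0. \tag{8}
$$

Markov's inequality proves the first claim.

For the second claim, we first show that for every fixed $\alpha>0$,

$$
\Pr[X\ge L^{-\alpha}]\le\exp\Big(-\frac{(1-o(1))K}{1+\alpha}\Big). \tag{9}
$$

Put $w=L^{-\alpha}$, $k=\lfloor L/(2(1+\alpha)\ln L)\rfloor$ and $r=wnd/(8k)$. For large $F$, at most $2r/d+1\le wn/(2k)$ grid points lie within distance $r$ of a given one.

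Suppose $X\ge w$. Choosing points one at a time gives at least $(wn/2)^k$ ordered, $r$-separated $k$-tuples at which $h$ fades. There are at most $n^k$ tuples in all. By Markov's inequality and (7),

$$
\Pr[X\ge w]\le(2/w)^kt^k(cr)^{-k(k-1)}.
$$

Since $\ln(1/r)\sim(1+\alpha)\ln L$, the logarithm of this bound is $-kL+(1+\alpha)k^2\ln L+o(K)$. This proves (9).

Now fix $\alpha\in(0,1)$ and set $Y'=Y\mathbf 1\{X<L^{-\alpha}\}$. Split according to whether $X<L^{-2}$, and use $e^s-1\le2s$ on $[0,1]$. This gives

$$
\ln\mathbb E\,e^{L^2\sum_\Pi Y'}\le2F\Big(2L^2\,\mathbb EY+e^{L^{2-\alpha}}\Pr[X\ge L^{-2}]\Big)=o(L^2).
$$

The last step uses (8), (9) with exponent 2, and $L+L^{2-\alpha}=o(K)$. Therefore

$$
\Pr[\chi>\delta]\le e^{-(\delta-o(1))L^2}+2F\Pr[X\ge L^{-\alpha}].
$$

Apply (9) and let $\alpha\downarrow0$. ∎

## Appendix B: Proof of Theorem 1

Put $t=y/F$ and $\nu=F\sqrt{2\pi t}$, so that $\nu W\sim U_s$. The event $\mathcal E=\{FG_1<y\}$ says that no port is clear.

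Let $\Pr_\pm$ refer to a Poisson number of paths with mean $F_\pm=F\pm F^{2/3}$. Monotonicity and Poisson tail bounds give

$$
\Pr\nolimits_-[\mathcal E]-e^{-cF^{1/3}}\le\Pr[\mathcal E]\le\Pr\nolimits_+[\mathcal E]+e^{-cF^{1/3}}. \tag{10}
$$

Under either Poisson law, a given position is clear with probability $\exp(-F_\pm(1-e^{-t}))\sim e^{-y}$. Given that it is clear, a position at distance $r$ is clear with probability $e^{-F_\pm\psi(r)}$.

*Step 1: Lower bound.* Divide the aperture into $B=\lceil\sqrt{U_e}\rceil$ equal intervals. If an interval contains a clear port, then either its first port is clear or a clear port follows one that is not. By Lemma 2, this has $\Pr_-$-probability at most

$$
(1+o(1))e^{-y}\Big[1+\frac{(U-1)(1-e^{-\nu d})}B\Big]=(1+o(1))\frac\mu B.
$$

For $U=\infty$, replace the numerator by $\nu W$. To justify this, apply the bound to finer and finer grids at a level $t'<t$, and let $t'\uparrow t$.

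Since $\mu=e^{o(\Lambda)}$, we have $\mu/B\to0$. Harris's inequality gives

$$
\Pr\nolimits_-[\mathcal E]\ge e^{-(1+o(1))\mu}. \tag{11}
$$

*Step 2: The end of a clear run.* Consider a grid in $[0,W]$ with $n\ge ce^\Lambda$ points and spacing $d$, where $\nu d\to a\in(0,\infty]$. Let $b=\lceil y^5\rceil$ and

$$
p_b=\Pr\nolimits_+[0\text{ is clear and none of }d,2d,\dots,bd\text{ is clear}].
$$

We claim that

$$
p_b\sim e^{-y}(1-e^{-a}). \tag{12}
$$

Let $Q$ be the law conditioned on 0 being clear. If $a<\infty$, then $d/\sqrt t=\nu d/(\sqrt{2\pi}\,y)\to0$. Whether $a$ is finite or not, Lemma 2 therefore gives $Q[d\text{ not clear}]\to1-e^{-a}$. It remains to show that

$$
\sum_{j=2}^bQ[d\text{ not clear},\ jd\text{ clear}]\to0. \tag{13}
$$

By Lemma 2, the $j$th term is at most $e^{-cj\nu d}+e^{-cy}$, and $be^{-cy}\to0$. This proves (13) for $a=\infty$. For finite $a$, it reduces (13) to showing that each fixed term tends to zero.

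That term is at most $F_+$ times the probability that one path fades at $d$ but at neither $0$ nor $jd$. Let $I_x$ indicate a fade of this path at $x$. Then

$$
\mathbf 1\{I_0\ne I_d\}+\mathbf 1\{I_d\ne I_{jd}\}-\mathbf 1\{I_0\ne I_{jd}\}=2\cdot\mathbf 1\{I_0=I_{jd}\ne I_d\}.
$$

Since $\Pr[I_0\ne I_r]=2\psi(r)$, the term is at most

$$
F_+\big[\psi(d)+\psi((j-1)d)-\psi(jd)\big]\to a+(j-1)a-ja=0.
$$

This proves (12).

*Step 3: Decoupling.* On the same grid, take $g=\lceil y^4\rceil$. Then $Ft^2/(gd^2)=2\pi y^3/(g(\nu d)^2)\to0$, so Lemma 4 applies.

Form blocks of $b$ consecutive points, separated by $g$ discarded points. Only $o(n)$ points are lost. Condition on the spread paths, and let $V_i$ be the set of unspoiled points in block $i$.

A path that is not spread fades in at most one block. The events "$V_i$ contains a clear point" are therefore conditionally independent.

Each has conditional probability at least $|V_i|p_b$. To see this, hold $V_i$ fixed and add an independent copy of the spread paths to the non-spread paths. This can only remove clear points, and it restores the law $\Pr_+$. The events defining $p_b$, shifted to the different points of $V_i$, are disjoint. Hence, for fixed $\delta\in(0,1)$,

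$$
\Pr\nolimits_+[\text{no grid point is clear}]\le e^{-(1-\delta-o(1))np_b}+\Pr[\chi>\delta]. \tag{14}
$$

*Step 4: Conclusion.* By passing to subsequences, assume that the actual port spacing satisfies $\nu d\to a\in[0,\infty]$.

If $a>0$, use all ports. Then $np_b\sim\mu$ by (12).

If $a=0$, then $U_e\sim U_s$. Fix a small $a'>0$ and use a subgrid with spacing asymptotic to $a'/\nu$ and $n\sim U_s/a'$ points. Then $np_b\sim\mu(1-e^{-a'})/a'$.

Letting $\delta$ and $a'$ decrease to zero, (10), (11), (14) and Lemma 4 prove (a). Under (A3), these grids satisfy the additional conditions of Lemma 4, and we obtain

$$
\Pr[\mathcal E]\le e^{-(1-o(1))\mu}+e^{-(1-o(1))K}.
$$

Lemma 3, applied to the first subcarrier, gives $\Pr[\mathcal E]\ge e^{-(1+o(1))K}$. When $\mu\le K$, (10) and (11) give $\Pr[\mathcal E]\ge e^{-(1+o(1))\mu}$. This proves (b). ∎

## Appendix C: Proof of Theorem 2

Write $S(x)=\sum_f|h_{1,f}(x)|^{-2}$.

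*Step 1: Lower bound.* Put $\theta=\Lambda/F$ and $\varphi(r)=1-e^{-\theta/r^2}$. The expansion of the modified Bessel function $\mathsf K_1$ at zero gives

$$
\mathbb E\varphi(|h(0)|)=1-2\sqrt\theta\,\mathsf K_1(2\sqrt\theta)=\theta\big(\ln(1/\theta)+1-2\gamma_{\rm E}+o(1)\big).
$$

The right side is $\theta(z+1+o(1))$.

Let $I$ be an interval of length $F^{-1/2}$. Since $h(x)$ and $h'(x)$ are independent, the mean total variation of $\varphi(|h|)$ on $I$ is at most

$$
CF^{-1/2}\int_0^\infty2r|\varphi'(r)|\,dr=O\big(\sqrt{\theta/F}\big)=o(\theta).
$$

Thus $\mathbb E\min_I\varphi(|h|)\ge\theta(z+1-o(1))$. Moreover,

$$
e^{-\theta\min_IS}\le\prod_f\Big(1-\min_I\varphi(|h_{1,f}|)\Big).
$$

Markov's inequality now gives

$$
\Pr\Big[\min_IS\le F(z-\epsilon)\Big]\le e^{\Lambda(z-\epsilon)-\Lambda(z+1-o(1))}=e^{-(1+\epsilon-o(1))\Lambda}.
$$

At most $e^\Lambda+1$ such intervals cover $\mathcal X$. This proves (4).

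*Step 2: A subgrid and the shallow fades.* Put $T=\Lambda^4$ and $t=T/F$. Take the finest equally spaced subgrid of $\mathcal X$ starting at 0 whose spacing $d'$ is at least $\Lambda^5/\sqrt F$. Its size satisfies

$$
e^\Lambda/(2\Lambda^5)\le n\le e^\Lambda+1.
$$

Since $Ft^2/d'^2\le\Lambda^{-2}$, Lemma 4 applies with $g=1$. Its additional conditions hold under (A3).

Split $S(x)/F=H(x)+D(x)$, where $H$ collects the terms with $|h_{1,f}(x)|^2\ge t$. The variable $|h|^{-2}\mathbf 1\{|h|^2\ge t\}$ has mean $E_1(t)$. Both its maximum and its second moment are at most $1/t$. By Bernstein's inequality, outside an event of probability $ne^{-c\Lambda^4}$,

$$
H(x)\le\ln(F/T)-\gamma_{\rm E}+\epsilon/2\quad\text{at every subgrid point}. \tag{15}
$$

*Step 3: Deep fades at one point.* Adding paths increases $D$, so we may work under $\Pr_+$ at the cost $e^{-cF^{1/3}}$.

At a fixed position, the values $s=F|h(x)|^2$ below $T$ form a Poisson process of intensity at most $\lambda=F_+/F$. Hence $D(x)$ is stochastically smaller than $D^\circ=\sum1/s$, summed over a Poisson process of constant intensity $\lambda$ on $(0,T)$. Denote the law of this process by $P^\circ$, and let

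$$
\mathcal A=\{D^\circ\le\ln(T/\Lambda)-\gamma_{\rm E}+\epsilon/2\}.
$$

Put $v=e^{-\epsilon/4}\Lambda$, and let $Q^\circ$ be the Poisson law with intensity $\lambda e^{-v/s}$ on $(0,T)$. Under $Q^\circ$, the variance of $D^\circ$ is at most $\lambda/v\to0$, and its mean is

$$
\lambda E_1(v/T)=\ln(T/\Lambda)-\gamma_{\rm E}+\epsilon/4+o(1).
$$

So $Q^\circ(\mathcal A)\to1$. The relative entropy of $Q^\circ$ with respect to $P^\circ$ is

$$
\lambda\int_0^T\Big(1-e^{-v/s}-\frac vse^{-v/s}\Big)ds=\lambda T(1-e^{-v/T})\le\lambda v.
$$

The data-processing inequality gives $Q^\circ(\mathcal A)\ln(1/P^\circ(\mathcal A))\le\lambda v+\ln2$. Therefore $P^\circ(\mathcal A)\ge e^{-(1+o(1))v}$, and $nP^\circ(\mathcal A)\ge e^{c\Lambda}$.

*Step 4: Selecting a point.* Given the spread paths, the values of $D$ at unspoiled points are independent. Each is stochastically smaller than $D^\circ$. The probability that no subgrid point satisfies the bound defining $\mathcal A$ is thus at most

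$$
\Pr[\chi>1/2]+\exp(-e^{c\Lambda}/2).
$$

A point satisfying that bound and (15) has $S(x)/F\le z+\epsilon$. Altogether,

$$
\Pr[Z_1>F(z+\epsilon)]\le\Pr[\chi>1/2]+e^{-e^{c\Lambda}/2}+ne^{-c\Lambda^4}+e^{-cF^{1/3}}.
$$

Every term tends to zero. Under (A3) we have $\Lambda\ge cL$, so the last three terms are $o(e^{-K})$. Lemma 4 then gives (5). ∎

## Appendix D: Proof of Theorem 3

*Part (a), the cost.* Fix $\delta>0$. By (5) and a union bound, for large $F$,

$$
\Pr[Z>F(z+\delta)]\le e^{-\epsilon K/2}. \tag{16}
$$

Since $Z\ge Z_1$, (4) gives $\Pr[Z\le F(z-\delta)]\le F^{-c}$. This proves convergence in probability. As $z=O(L)$, it also gives $\mathbb E[Z]/F\ge z-\delta-o(1)$.

For the upper bound on the mean, choose $k=\lceil L/\ln L\rceil$ ports $x_1<\dots<x_k$ with gaps at least $W/(2k)$. Then

$$
Z_1^{k/2}\le\prod_{j=1}^kS(x_j)^{1/2}\le\prod_{j=1}^k\sum_f|h_{1,f}(x_j)|^{-1}.
$$

A complex Gaussian variable $\zeta$ of variance $\sigma^2$ and any mean satisfies $\Pr[|\zeta|<r]\le r^2/\sigma^2$. Hence $\mathbb E|\zeta|^{-1}\le2/\sigma$. Successive conditioning and Lemma 1 give

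$$
\mathbb E\big[Z_1^{k/2}\big]\le(2F)^k(Ck)^{k(k-1)/2}.
$$

Consequently,

$$
(\mathbb E[Z^2])^{1/2}\le\big(M\,\mathbb E[Z_1^{k/2}]\big)^{2/k}\le4M^{2/k}F^2(Ck)^k=F^{O(1)}.
$$

By Cauchy–Schwarz and $L=o(K)$, the event in (16) contributes $o(1)$ to $\mathbb E[Z]$. Thus $\mathbb E[Z]/F\le z+\delta+o(1)$. Let $\delta\downarrow0$.

*Part (a), the threshold.* Fix $s\ne0$ and put $y=\ln(U_e/\ln M)+s$. Since $\ln\ln M=O(\ln L)$, we have $y\sim\Lambda$. Also $\mu=e^{-s}\ln M\to\infty$. With $p=\Pr[FG_1<y]$,

$$
\Pr[F\tau_*^2\ge y]=(1-p)^M.
$$

If $s>0$, Theorem 1(b) gives $p=M^{-e^{-s}+o(1)}$, so $Mp\to\infty$. If $s<0$, then $\min\{\mu,K\}\ge(1+c)\ln M$, so $Mp\to0$. This proves (6).

*Part (b).* The definition of $L_M$ gives $L_M^2/(4\ln L_M)\sim\ln M$. Together with $\ln M\ge(1+\epsilon)K$, this gives the stated comparison with $\ln F$.

Fix $\delta\in(0,1)$. By Lemma 3, the gain of a device's first subcarrier stays below $e^{-(1-\delta)L_M}$ on the whole aperture with probability at least $M^{-(1-\delta)^2-o(1)}$. With probability tending to one, this happens to some device. Then $\ln Z\ge\ln\tau_*^{-2}\ge(1-\delta)L_M$.

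For $U=\infty$, add independent subcarriers until there are $F'=\lceil e^{(1+\delta)L_M}\rceil\ge F$ of them. This can only increase $Z$. The value of $K$ associated with $F'$ is asymptotic to $(1+\delta)^2\ln M$, so part (a) applies to the enlarged system. It gives $Z\le F'\ln F'$ with probability tending to one. Letting $\delta\downarrow0$ completes the proof. ∎
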